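# A Neyman–Pearson Lemma for Efficient Tests, with Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every test between two product distributions can be replaced by an additive test, which scores each observation separately and thresholds the sum. For a test on $k$ observations, each score uses $O(k\varepsilon^{-1}\log(1/\delta))$ calls to the original test and polynomial additional work. Both error probabilities are preserved up to a factor $1+\varepsilon$ and an additive $\delta$. Previous constructions, based on multicalibration and its relaxations, use a number of calls that is at least quadratic in $k$ and in the inverse additive error. We prove that our bound is optimal in all three parameters for black-box reductions, when $e^{-k/32}\le\delta\le\varepsilon^4$. We also obtain a Hellinger-type formula for the sample complexity of efficient testing with optimal overhead, and a single-observation characterization of the Chernoff exponent of efficient tests.

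## 1 Introduction

The optimal test between $P^{\otimes k}$ and $Q^{\otimes k}$ adds up the log-likelihood ratios of the observations. Sample complexities and error exponents can therefore be read off from a single observation. In many problems, such as telling a generative model from real data, the likelihood ratio is too expensive to compute. The relevant benchmark is then the best *efficient* test, which might benefit from processing its observations jointly.

Recent work [15, 4] shows that this benefit is limited: an efficient test can be imitated by a somewhat larger additive one. The imitation has an additive error, and its cost is polynomial in the inverse of that error. It is therefore not efficient for tests with exponentially small error probabilities. Even at constant error, the best known construction uses order $k^2$ calls per observation, and the necessary number was not known.

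In this paper we determine the cost of making a test additive. The result has three features.

- **The error is relative.** Both error probabilities are matched within a factor $1+\varepsilon$, down to a floor $\delta$ that enters the cost only through $\log(1/\delta)$.
- **The overhead is optimal.** Each observation needs $\Theta(k\varepsilon^{-1}\log(1/\delta))$ calls.
- **The score is universal.** One score serves all tests in a given class, all significance levels, and all products of at most $k$ factors, identical or not.

There are two obstacles. (i) Small error probabilities are determined by rare tuples of observations, which an additive approximation of the distributions does not control. (ii) Boosting until no weak test has advantage $\varepsilon/k$ costs $k^2/\varepsilon^2$ calls, so we must stop much earlier. Section 3 states our guarantees (Theorems 1 and 2). Section 4 constructs the detector and explains how it avoids both obstacles. Section 5 gives the matching lower bound (Theorem 3). Proofs are in Appendix A.

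## 2 Problem Set-up and Related Work

Let $\Omega$ be a finite set, with $\Omega=\{0,1\}^d$ whenever circuits are discussed. Circuits may use random bits, and negations are free. We write $Ph=\mathbb E_{x\sim P}h(x)$. Given independent observations $x_1,\dots,x_k$, we wish to decide between

$$H_0:\ x_i\sim P_i\ \text{ for all } i,\qquad H_1:\ x_i\sim Q_i\ \text{ for all } i.$$

A *test* is a function $T:\Omega^k\to[0,1]$, giving the probability of declaring $H_1$. Its errors are $\alpha(T)=\mathbb E_{H_0}T$ and $\beta(T)=\mathbb E_{H_1}(1-T)$.

A *detector* is a real-valued, possibly randomized, function $\phi$ of one observation. An *additive test* has the form

$$T'(x)=\mathbb 1\Big\{\sum_i\phi_i(x_i)\ge t\Big\}.\tag{1}$$

The detectors use independent randomness. As in the classical lemma, the threshold $t\in[-\infty,\infty]$ may be randomized between two values. Given $T$, we seek cheap detectors such that

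$$\alpha(T')\le(1+\varepsilon)\alpha(T)+\delta,\qquad \beta(T')\le(1+\varepsilon)\beta(T)+\delta.\tag{2}$$

As in earlier work, the setting is non-uniform: a detector may contain a table of polynomial size that depends on the distributions. Its *overhead* is the number of calls it makes to $T$.

### 2.1 Related Work

Halevi and Rabin [9] and Geier [6] bound the advantage of small circuits on a product in terms of their advantages on the factors. Marcussen, Putterman and Vadhan [15] give an instance-by-instance characterization. They use multicalibration to find a pair $(\tilde P,\tilde Q)$ that is $\gamma$-indistinguishable from $(P,Q)$. The total variation distance between the $k$-th powers of this pair describes the efficient advantage up to an error $O(k\gamma)$ and a polynomial change in circuit size. This leads to their pseudo-Hellinger formula for the sample complexity at constant error.

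Dwork and Tankala [4] show that calibrated multiaccuracy suffices, which brings the overhead down to $O(\gamma^{-2})$. They also remove the gap between the two circuit sizes, at a size that may be exponentially large in $1/\gamma$. Steinberger and Zhang [18] study the whole region of acceptance probabilities under products, and note that their product theorem also follows from [4]. These instance-by-instance results all have additive error. Unlike [15, 4], we do not construct a pair indistinguishable from $(P,Q)$. We work with the two laws of the detector's output.

Several of our tools are classical. The exponential risk of a detector and its relation to Hellinger affinity appear in [7] and [5, Theorem 2]. The detector is a branching program, as in the boosting algorithm of Mansour and McAllester [14], and the potential used for Theorem 2 is that of Kearns and Mansour [11]. The proof of Theorem 1 uses the hybrid argument behind group privacy [3], a discrete Hellinger process [10], and integrals of Bayes risks over priors [12]. The lower bound uses a noisy oracle, as in [16], and the treatment of advice from [8, 2].

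## 3 Near-Optimal Detector

We need only one property of efficient tests: they remain efficient when all but one of their arguments are fixed.

**Definition 1** (Local test). A *probe family* $\mathcal H$ is a finite nonempty set of functions $h:\Omega\to[0,1]$ that is closed under $h\mapsto1-h$. A *call* to $h$ on $x$ returns a fresh Bernoulli$(h(x))$ bit. A test is *$\mathcal H$-local* if fixing all but one of its arguments always gives a function in the convex hull of $\mathcal H$.

For example, let $\mathcal H$ consist of all circuits of size $s$. Then every test of size $s$ is $\mathcal H$-local. Any single test $T$ is also local for the family of its own restrictions and their complements. In that case a call to $\mathcal H$ is a call to $T$.

**Theorem 1** (Neyman–Pearson lemma for local tests). *Fix a probe family $\mathcal H$, an integer $k\ge1$, and $0<\delta\le\varepsilon\le1/2$. For every pair $(P,Q)$ there is a detector $\phi_{P,Q}$ that makes*

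$$O\big(k\,\varepsilon^{-1}\log(1/\delta)\big)$$

*calls to $\mathcal H$, is specified by a table with $\mathrm{poly}(k,1/\varepsilon,\log(1/\delta))$ entries, and has the following property. For any $j\le k$ pairs $(P_i,Q_i)$ and any $\mathcal H$-local test $T$ between their products, some additive test with detectors $\phi_{P_i,Q_i}$ satisfies (2).*

*If $\mathcal H$ is generated by the restrictions of one circuit of size $s$, then $\phi_{P,Q}$ is computed by a circuit of size*

$$O\big(sk\varepsilon^{-1}\log(1/\delta)\big)+d\cdot\mathrm{poly}(k,1/\varepsilon,\log(1/\delta)).$$

Table 1 compares this with the overhead $O(\gamma^{-2})$ of [4], with $\gamma$ chosen so that the error $O(k\gamma)$ meets each target.

Table 1: Calls per observation needed to match a test on $k$ observations.

| Target | From [4] | Theorem 1 |
|---|---|---|
| Constant additive error | $O(k^2)$ | $O(k)$ |
| Additive error $\varepsilon$ | $O(k^2\varepsilon^{-2})$ | $O(k\varepsilon^{-1}\log(1/\varepsilon))$ |
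| Total error $\delta$, within a factor 2 | $O(k^2\delta^{-2})$ | $O(k\log(1/\delta))$ |
| Total error $e^{-\Theta(k)}$, within a factor 2 | $e^{O(k)}$ | $O(k^2)$ |

The next theorem concerns a smooth measure of risk. Here the calls can be nonadaptive, and the additional work does not depend on $d$. Define

$$Z(\phi)=\max\big\{\mathbb E_Pe^{\phi/2},\ \mathbb E_Qe^{-\phi/2}\big\},\qquad \rho(T)=\sqrt{\alpha(1-\beta)}+\sqrt{(1-\alpha)\beta},$$

where $\alpha,\beta$ are the errors of $T$. The infimum of $Z$ over unrestricted detectors is the Hellinger affinity $\sum_x\sqrt{P(x)Q(x)}$.

**Theorem 2** (Hellinger affinity). *Let $T$ be a circuit of size $s$ that tests $P^{\otimes k}$ against $Q^{\otimes k}$, and let $\varepsilon,\delta\in(0,1/2]$. There is a detector $\phi$ with*

$$Z(\phi)^k\le(1+\varepsilon)\rho(T)+\delta.$$

*It makes $N=\lceil2k\log(4/\delta)\rceil$ nonadaptive calls to $T$ and has size $Ns+\mathrm{poly}(k,1/\varepsilon,\log(1/\delta))$.*

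**Sample complexity.** Let $B_s$ be the largest value of $-\log Z(\phi)$ over detectors of size $s$. By Markov's inequality, the additive test with threshold zero on $j$ observations has both errors at most $Z(\phi)^j$. Hence $\lceil\log(1/\delta)/B_s\rceil$ observations suffice for errors $\delta$.

Conversely, suppose a test of size $s$ on $k$ observations has both errors at most $\delta\le1/3$. Then $\rho(T)\le2\sqrt{\delta(1-\delta)}$. Theorem 2, with parameters $1/100$ and $\delta/100$, gives

$$k=\Omega\Big(\frac{\log(1/\delta)}{B_{s'}}\Big),\qquad s'=O\big(sk\log(1/\delta)\big)+\mathrm{poly}(k,\log(1/\delta)).$$

**Error exponents.** Theorem 1 also preserves the constant in the exponent. If $p,q$ are the laws of $\phi(x)$ under $P,Q$, let $C(\phi)=-\min_{0\le\lambda\le1}\log\sum p^{1-\lambda}q^\lambda$ be their Chernoff information.

**Corollary 1** (Chernoff exponent). *Suppose a circuit of size $s$ tests $P^{\otimes k}$ against $Q^{\otimes k}$ with $\alpha+\beta\le e^{-kE}$, where $E\ge0$. Then some detector $\phi$ of size $\mathrm{poly}(s,d,k,1+E)$, with $\mathrm{poly}(k,1+E)$ output values, has*

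$$C(\phi)\ge E-O\big((1+E)k^{-1/4}\big).$$

In the other direction, the likelihood ratio test on $j$ outputs of $\phi$ has $\alpha+\beta\le e^{-jC(\phi)}$ for every $j$. It is efficient because $\phi$ takes few values. So the exponent of efficient tests is described by a single observation.

**Products of unequal factors.** Hardness also tensorizes with relative error.

**Corollary 2** (Tensorization). *For $0<\delta\le\varepsilon\le1/2$ there is $s'=s\cdot\mathrm{poly}(k,1/\varepsilon,\log(1/\delta))$ with the following property. Suppose that, for each $i\le k$, every error pair attained on $(P_i,Q_i)$ by a circuit of size $s'$ is attained by some test on a finitely supported pair $(\mu_i,\nu_i)$. Then for every test $T$ of size $s$ between $\bigotimes_iP_i$ and $\bigotimes_iQ_i$, some test $T'$ between $\bigotimes_i\mu_i$ and $\bigotimes_i\nu_i$ satisfies (2).*

## 4 Tractable Construction

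The detector runs for $N$ rounds and remembers only a score, starting from $\sigma_0=0$. Choose powers of two

$$\xi\in\Big(\frac{\delta^2}{256},\frac{\delta^2}{128}\Big],\qquad \eta\in\Big(\frac{\varepsilon}{4kN},\frac{\varepsilon}{2kN}\Big].$$

Note that $e^{kN\eta}\le1+\varepsilon$. For a probe or test $h$, let $\tilde h=\xi+(1-2\xi)h$. This is $h$ with its answer flipped with probability $\xi$.

**One round.** In round $n=0,\dots,N-1$, the detector draws an *action* from a fixed distribution, independently of everything else. Unless the action is "skip", it makes a noisy call $\tilde h$ on $x$. The probe $h$ is determined by $n$, the score $\sigma_n$ and the action. The *outcome* $o$ consists of the action and the answer, if there is one.

Let $p_n(o\mid\sigma)$ and $q_n(o\mid\sigma)$ be the probabilities of $o$ given $\sigma_n=\sigma$, when $x\sim P$ and $x\sim Q$ respectively. The update is

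$$\sigma_{n+1}=\sigma_n+\Big[\log\frac{q_n(o\mid\sigma_n)}{p_n(o\mid\sigma_n)}\Big]_\eta,$$

where $[\cdot]_\eta$ rounds to a nearest multiple of $\eta$. The output is $\phi(x)=\sigma_N$.

All these quantities are defined by induction on $n$. Because of the noise, the same scores are reachable under both hypotheses. We write $P_{n,\sigma}$ and $Q_{n,\sigma}$ for the conditional laws of $x$ given $\sigma_n=\sigma$.

**Proxy distributions.** A *history* $\omega=(o_0,\dots,o_{n-1})$ determines the scores $\sigma_0,\dots,\sigma_n$. Define

$$\bar p_n(\omega)=\prod_{l<n}p_l(o_l\mid\sigma_l),\qquad \bar q_n(\omega)=\prod_{l<n}q_l(o_l\mid\sigma_l).$$

These Markov laws generally differ from the true laws of the history, but they have the properties we need.

For a tuple $\omega=(\omega_1,\dots,\omega_j)$ of histories of length $n$, one per observation, let $\mathbf p(\omega)$ and $\mathbf q(\omega)$ be the products of the proxy probabilities. Let $u(\omega)$ be the mean of $\tilde T$ when its arguments are drawn independently from the laws $P_{n,\sigma}$ given by the current scores. Define $v(\omega)$ in the same way from the laws $Q_{n,\sigma}$. Each coordinate uses the construction for its own pair $(P_i,Q_i)$.

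**Proposition 1.** *For every $n$:*

*(a) The law of $\sigma_n$ under $\bar p_n$ is its true law under $P$, and likewise for $\bar q_n$ and $Q$.*

*(b) $|\log(\bar q_n/\bar p_n)-\sigma_n|\le n\eta$.*

*(c) $\alpha(\tilde T)=\sum_\omega\mathbf p\,u$ and $\beta(\tilde T)=\sum_\omega\mathbf q\,(1-v)$, where the sums run over tuples of histories of length $n$.*

**Choice of probes.** For Theorem 2 there is no skipping, and each round has a single probe, chosen in the proof.

For Theorem 1 we may increase $k$ to a power of two. Let $J$ be the least power of two with $J\ge\log_2(1/\varepsilon)$. Set

$$L=\log(1/\delta),\qquad N_0=\lceil700k^2L/\varepsilon\rceil,\qquad N=3N_0.$$

The *scales* are $w\in\{1,\frac12,\dots,2^{-J}\}$, with weights $\pi_1=\frac14$ and $\pi_w=\frac1{4J}$ for $w<1$. Each of the actions $(w,+)$ and $(w,-)$ has probability $\pi_w/k$. The remaining probability $1-1/k$ goes to "skip". Action $(w,+)$ uses a probe that maximizes

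$$Q_{n,\sigma}\tilde h-e^{w/k}P_{n,\sigma}\tilde h\tag{3}$$

over $h\in\mathcal H$. Action $(w,-)$ does the same with $P$ and $Q$ exchanged.

**Intuition on the construction.**

(i) Suppose $T$ still separates the hypotheses well, conditionally on the current scores. Then the probes keep finding information. Histories on which this happens often have exponentially small affinity. On the other histories, $T$ itself errs with constant probability. This matches the error of $T$ within a constant factor.

(ii) Suppose the log-likelihood ratio of a tuple is at distance about $w$ from the threshold. To beat the threshold rule there, $T$ needs an event whose conditional probabilities differ by a factor $e^w$. Some probe then achieves a factor $e^{w/k}$.

(iii) That probe lowers the Bayes risk on an interval of thresholds of length $w/k$. After averaging over thresholds, our progress is *linear* in the advantage of $T$. This gives $1/\varepsilon$, whereas black-box hard-core constructions need $1/\varepsilon^2$ [13].

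**Complexity.** Each increment has absolute value at most $\log(1/\xi)+\eta$. There are thus $O(N\eta^{-1}\log(1/\xi))$ possible scores, and the table of probes and increments has polynomially many entries.

For Theorem 1 we draw all actions in advance, and output $0$ if more than $6N/k$ of them are calls. A circuit then needs at most $6N/k$ stages. Each stage finds the next call, looks up its probe, and updates the score. When the probes are restrictions of $T$, a stage contains one copy of $T$, and a table entry stores its fixed arguments. This gives the stated size bound.

## 5 Lower Bound

Call an oracle circuit *separable* if it has the form $\psi(\phi_1(x_1),\dots,\phi_k(x_k))$ and only the $\phi_i$ contain $T$-gates. The $\phi_i$ may differ, make adaptive calls, share randomness and output arbitrary strings. The circuit may depend on $P$, $Q$ and $T$. Its size counts wires.

**Theorem 3** (Optimality). *Fix integers $k,m\ge1$, a rational $\kappa\in(0,1]$, and $\gamma>0$. For all large $d$ there are distributions $P,Q$ on $\{0,1\}^d$ and a deterministic test $T$ on $k$ observations with*

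$$\alpha(T)\le\kappa e^{-k/32}+\gamma,\qquad 1-\beta(T)\ge\kappa(1-e^{-k/32})-\gamma,\tag{4}$$

*such that every separable circuit $T'$ of size at most $2^{d/2}$, with at most $m$ $T$-gates in total, satisfies*

$$(1-\beta(T'))^2\le\alpha(T')\,e^{128\kappa m/k^2}+\gamma.\tag{5}$$

**Tightness of Theorem 1.** Let $\varepsilon\le1/10$ and $e^{-k/32}\le\delta\le\varepsilon^4$. Take $\kappa\in[4\varepsilon,5\varepsilon]$ and $\gamma$ sufficiently small. Then (2) and (4) force $\alpha(T')\le2\delta$ and $1-\beta(T')\ge2\varepsilon$. By (5), $e^{128\kappa m/k^2}\ge\varepsilon^2/\delta\ge\delta^{-1/2}$. The average overhead per observation is therefore

$$\frac mk\ \ge\ \frac{k\log(1/\delta)}{1280\,\varepsilon}.$$

**Tightness of Theorem 2.** Let $e^{-k/64}\le\delta\le10^{-3}$ and take $\kappa=1$. For small $\gamma$ we have $\rho(T)\le3\delta$. A detector as in Theorem 2 then gives an additive test with both errors at most $6\delta$. By (5), its overhead is $\Omega(k\log(1/\delta))$.

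## 6 Conclusion

Efficient tests on independent observations can be made additive at polynomial cost, even when their errors are exponentially small. In the range covered by Section 5, the black-box overhead is $\Theta(k\varepsilon^{-1}\log(1/\delta))$. Our constructions are non-uniform, and we have not optimized the size of their tables. The optimal cost of learning such a detector from labeled samples remains open.

# A Proofs

For $y,z\in[0,1]$, let $H^2(y,z)=1-\sqrt{yz}-\sqrt{(1-y)(1-z)}$. This is the squared Hellinger distance between two Bernoulli laws. In particular, $H$ is a metric and $H^2$ is jointly convex.

Given a tuple of histories, let $u^{(i)}$ be the mean of $\tilde T$ when its first $i$ arguments follow their conditional $Q$-laws and the others follow their conditional $P$-laws. The first of these hybrids is $u^{(0)}=u$ and the last is $v$. If $\sigma$ is the score in coordinate $i$, then

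$$\big(u^{(i-1)},u^{(i)}\big)=\mathbb E_h\big(P_{n,\sigma}\tilde h,\ Q_{n,\sigma}\tilde h\big).\tag{6}$$

Here $h$ is the random restriction of $T$ obtained by sampling its other arguments. The law of $h$ does not depend on $\omega_i$.

*Proof of Proposition 1.* Suppose $\sigma_n$ has the correct law under the proxy. By the definition of $p_n(\cdot\mid\cdot)$, so does $(\sigma_n,o_n)$, and hence so does $\sigma_{n+1}$. The same holds for $Q$, which proves (a) by induction. Part (b) follows by adding the $n$ rounding errors. For (c), condition on the true scores, use independence across coordinates, and apply (a). □

*Proof of Theorem 1.* It suffices to prove (2) with $O(\varepsilon)$ and $O(\delta)$ in place of $\varepsilon$ and $\delta$, since we may divide both parameters by a constant. We ignore the cutoff on the number of calls until Step 5.

Fix the $j\le k$ pairs, the test $T$, and weights $a,b>0$ with $a+b=1$. Put

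$$r=a\alpha(\tilde T)+b\beta(\tilde T),\qquad R_n(t)=\sum_\omega\min\{ae^{-t}\mathbf p,\ b\mathbf q\},\qquad R_n=R_n(0),$$

where the sum is over tuples of histories of length $n$. The extensions of a tuple together contribute at most as much as the tuple itself. So $R_n(t)$ is nonincreasing in $n$. By Proposition 1(c), at every length $n$,

$$r=\sum_\omega\big[a\mathbf p\,u+b\mathbf q\,(1-v)\big].\tag{7}$$

*Step 1.* We begin with a multiplicative hybrid bound. Let $g_{w,i}(\omega)$ be the positive part of the maximum in (3) for coordinate $i$. By (6) and locality, $u^{(i)}\le e^{w/k}u^{(i-1)}+g_{w,i}$. Iterating, and using $j\le k$ and $w\le1$, gives

$$v-e^wu\le e\sum_ig_{w,i}.\tag{8}$$

*Step 2.* We show that

$$R_{N_0}\le11r+\delta.\tag{9}$$

Call a tuple *informative* if $v-eu>1/2$. An uninformative tuple has

$$u+1-v\ge\frac{eu+1-v}{e}\ge\frac1{2e}.$$

By (7), the uninformative tuples of any given length $n$ contribute at most $2er$ to $R_n$. Their extensions therefore contribute at most $2er$ to $R_{N_0}$. Sum this bound over $n=0,\dots,N_0-1$. It follows that tuples with at least $N_0/2$ uninformative proper prefixes contribute at most $4er\le11r$ to $R_{N_0}$.

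Now consider an informative tuple. By (8), $\sum_ig_{1,i}\ge1/(2e)$. Suppose $g_{1,i}>0$. Let $y$ and $z$ be the probabilities that action $(1,+)$ in coordinate $i$ is answered by $1$, under $P$ and $Q$ respectively. Then $z-e^{1/k}y=g_{1,i}$, so

$$H^2(y,z)\ge\frac{(\sqrt z-\sqrt y)^2}{2}\ge\frac{(z-y)^2}{8z}\ge\frac{g_{1,i}(1-e^{-1/k})}{8}\ge\frac{g_{1,i}}{16k}.$$

This action has probability $1/(4k)$. Hence the Hellinger affinity between the two proxy laws of the next tuple of outcomes is at most

$$\prod_i\Big(1-\frac{g_{1,i}}{64k^2}\Big)\le e^{-c},\qquad c=\frac1{128ek^2}.$$

At an uninformative tuple this affinity is at most $1$. Let $I(\omega)$ count the informative proper prefixes of $\omega$. Induction on the length gives

$$\sum_\omega\sqrt{\mathbf p\mathbf q}\;e^{cI(\omega)}\le1.$$

Since $\min\{a\mathbf p,b\mathbf q\}\le\sqrt{\mathbf p\mathbf q}$, tuples with $I\ge N_0/2$ contribute at most $e^{-cN_0/2}\le\delta$ to $R_{N_0}$. This proves (9).

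*Step 3.* We show that whenever $n_1=n_0+N_0\le N$,

$$R_{n_1}-r\le2\varepsilon R_{n_0}+O\Big(\frac{k^2}{N_0}\Big)\Big[\Big(J+\log\frac1{R_{n_0}}\Big)R_{n_0}+J^2(R_{n_0}-R_{n_1})\Big].\tag{10}$$

Fix $n$ with $n_0\le n<n_1$. By (7),

$$R_n-r=\sum_{a\mathbf p\ge b\mathbf q}\big(b\mathbf q\,v-a\mathbf p\,u\big)+\sum_{a\mathbf p<b\mathbf q}\big(a\mathbf p(1-u)-b\mathbf q(1-v)\big).\tag{11}$$

We treat the first sum. The second is handled identically, with the hypotheses exchanged, $1-T$ in place of $T$, and the actions $(w,-)$.

For a tuple in the first sum, let $\Lambda=\log(a\mathbf p/b\mathbf q)\ge0$. Assign to it the largest scale $w\le\Lambda$, or $w=2^{-J}$ if there is none. In both cases $v-e^\Lambda u\le v-e^wu+2\varepsilon$. By (8), the first sum in (11) is at most

$$2\varepsilon\sum_{a\mathbf p\ge b\mathbf q}b\mathbf q+e\sum_wX_{n,w},\qquad\text{where } X_{n,w}=\sum_{\omega\text{ of scale }w}b\mathbf q\sum_ig_{w,i}.\tag{12}$$

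Take a tuple of scale $w$ and a number $t\in[\Lambda-w/k,\Lambda]$. Set $A=ae^{-t}\mathbf p$ and $B=b\mathbf q$. Then $B\le A\le e^{w/k}B$, so the tuple contributes $B$ to $R_n(t)$.

For each $i$ with $g_{w,i}>0$, consider the extension in which coordinate $i$ takes action $(w,+)$ and receives the answer $1$, while all other coordinates skip. These actions have probability

$$\frac{\pi_w}k\Big(1-\frac1k\Big)^{j-1}\ge\frac{\pi_w}{ek}.$$

If $y,z$ are the two probabilities of the answer $1$, then $Bz-Ay\ge Bg_{w,i}$. Bound the minimum in $R_{n+1}(t)$ by its first argument on these extensions, and by its second argument on all others. The contribution of the tuple then falls by at least

$$\frac{\pi_w}{ek}\,b\mathbf q\sum_ig_{w,i}.$$

Let $I_1=[0,\infty)$, and $I_w=[-w,2w]$ for $w<1$. The interval $[\Lambda-w/k,\Lambda]$ has length $w/k$ and lies in $I_w$. Define

$$\Psi_{n,w}=\frac1w\int_{I_w}R_n(t)\,dt.$$

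No tuple's contribution increases at any $t$, so integration gives

$$\Psi_{n,w}-\Psi_{n+1,w}\ge\frac{\pi_w}{ek^2}X_{n,w}.\tag{13}$$

It remains to bound the total decrease of these potentials. For $t\ge0$ we have $R_n(t)\le\min\{R_n,e^{-t}\}$. Thus

$$\Psi_{n_0,1}-\Psi_{n_1,1}\le R_{n_0}\big(1+\log(1/R_{n_0})\big).$$

For $w<1$ and $t\in I_w$ we have $e^{-2w}R_n\le R_n(t)\le e^wR_n$. Thus

$$\Psi_{n_0,w}-\Psi_{n_1,w}\le3(R_{n_0}-R_{n_1})+12wR_{n_0}.$$

Summing (13) over $n$ and $w$ now yields

$$\sum_{n=n_0}^{n_1-1}\sum_wX_{n,w}\le ek^2\Big[4R_{n_0}\Big(1+\log\frac1{R_{n_0}}\Big)+12J^2(R_{n_0}-R_{n_1})+48JR_{n_0}\Big].$$

The first term of (12) and its counterpart for the second sum add up to $2\varepsilon R_n\le2\varepsilon R_{n_0}$. Averaging (11) over $n$ and using $R_{n_1}\le R_n$ proves (10).

*Step 4.* We apply (10) twice. Put $\bar r=r+\delta$ and $\Delta_l=R_{lN_0}-r$ for $l=1,2,3$. We claim that $\Delta_3\le O(\varepsilon)\bar r$. We may assume $\Delta_3>0$, so that $R_{lN_0}-R_{(l+1)N_0}\le\Delta_l$ for $l=1,2$.

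By (9), $R_{lN_0}\le11\bar r$. The function $y(1+\log(1/y))$ is increasing on $(0,1]$, and $\bar r\ge\delta$. Hence $R_{lN_0}\log(1/R_{lN_0})=O(L\bar r)$. Also $J=O(L)$, because $\delta\le\varepsilon$. Since $k^2/N_0\le\varepsilon/L$, inequality (10) gives

$$\Delta_{l+1}\le O(\varepsilon)\bar r+O(\varepsilon J)\Delta_l,\qquad l=1,2.$$

Starting from $\Delta_1\le11\bar r$, we get $\Delta_2=O(\varepsilon J)\bar r$, and then $\Delta_3=O(\varepsilon+\varepsilon^2J^2)\bar r=O(\varepsilon)\bar r$. The noise changes each error of $T$ by at most $\xi\le\delta$. Therefore

$$R_N\le(1+O(\varepsilon))\big(a\alpha(T)+b\beta(T)\big)+O(\delta).\tag{14}$$

*Step 5.* Consider the additive test with threshold $\log(a/b)$. By Proposition 1(a), its errors can be computed under the proxies. By Proposition 1(b), its weighted error on each tuple is at most $e^{kN\eta}\min\{a\mathbf p,b\mathbf q\}$. Its total weighted error is thus at most $(1+\varepsilon)R_N$.

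The number of calls made by one detector is binomial with mean $N/k$. It exceeds $6N/k$ with probability at most $2^{-6N/k}\le\delta/k$. So the cutoff changes each error by at most $\delta$.

The detectors do not depend on $T$, $a$ or $b$. By (14), there is an absolute constant $C$ such that the point

$$z^*=\big((1+C\varepsilon)\alpha(T)+C\delta,\ (1+C\varepsilon)\beta(T)+C\delta\big)$$

has the following property: for all $a,b>0$, some threshold has an error pair $z$ with $az_1+bz_2\le az_1^*+bz_2^*$.

Thresholds give finitely many error pairs, so the property extends to all $a,b\ge0$. Let $K$ be the convex hull of these pairs. By the separation theorem, $z^*\in K+\mathbb R_+^2$. Hence $z^*$ is coordinatewise at least some boundary point of the polygon $K$. Such a point is a mixture of two thresholds. □

*Proof of Theorem 2.* Define

$$Z_n=\sum\sqrt{\bar p_n\bar q_n},\qquad \mu_n=\sqrt{\bar p_n\bar q_n}/Z_n,\qquad Y_n=Z_n^k.$$

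Let $\tilde\rho=\rho(\tilde T)$. Then $\tilde\rho\le\rho(T)+2\sqrt{2\xi}\le\rho(T)+\delta/4$. By Cauchy–Schwarz and Proposition 1(c),

$$Y_n\,\mathbb E_{\mu_n^{\otimes k}}\big[1-H^2(u,v)\big]=\sum_\omega\Big(\sqrt{\mathbf pu\cdot\mathbf qv}+\sqrt{\mathbf p(1-u)\cdot\mathbf q(1-v)}\Big)\le\tilde\rho.$$

The triangle inequality gives $H^2(u,v)\le k\sum_iH^2(u^{(i-1)},u^{(i)})$. Apply (6) and convexity to each term. Under $\mu_n^{\otimes k}$, the restriction in (6) is independent of $\omega_i$. So there is one restriction $h$ of $T$ with

$$\mathbb E_{\mu_n}H^2\big(P_{n,\sigma_n}\tilde h,\ Q_{n,\sigma_n}\tilde h\big)\ge\frac{1-\tilde\rho/Y_n}{k^2}.$$

Use this probe in round $n$, whatever the score. The left side then equals $1-Z_{n+1}/Z_n$. In particular, $Y_n$ is nonincreasing. While $Y_n\ge\tilde\rho$,

$$Y_{n+1}\le Y_n\exp\Big(-\frac{1-\tilde\rho/Y_n}{k}\Big)\le Y_n-\frac{Y_n-\tilde\rho}{2k}.$$

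Consequently $Y_N\le\tilde\rho+e^{-N/(2k)}\le\rho(T)+\delta/2$.

By Proposition 1(a) and (b), $Z(\phi)\le e^{N\eta/2}Z_N$. Therefore $Z(\phi)^k\le(1+\varepsilon)Y_N\le(1+\varepsilon)\rho(T)+\delta$. The circuit consists of $N$ fixed restrictions of $T$, the noise, and the table of increments. □

*Proof of Corollary 1.* Apply Theorem 1 with $\varepsilon=1/2$ and $\delta=e^{-kE}/2$. The output laws $p,q$ have the same support and satisfy $\sum\min\{p^{\otimes k},q^{\otimes k}\}\le3e^{-kE}$. Write $C=C(\phi)$ and $K=1+C$. It suffices to prove

$$\sum\min\{p^{\otimes k},q^{\otimes k}\}\ge\exp\big(-kC-O(Kk^{3/4})\big).\tag{15}$$

We use the change of measure from [17], with a truncation. Assume $p\ne q$. Let $\lambda\in(0,1)$ attain the Chernoff information. By symmetry we may take $\lambda\le1/2$. Put $\ell=\log(q/p)$ and $\mu=e^Cp^{1-\lambda}q^\lambda$. Then

$$\mathbb E_\mu\ell=0,\qquad \mathbb E_\mu e^{(1-\lambda)\ell}=\mathbb E_\mu e^{-\lambda\ell}=e^C.$$

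The resulting tail bounds give $\mathbb E_\mu\ell_+^2=O(K^2)$ and $\mathbb E_\mu(\lambda\ell_-)^2=O(K^2)$. Hence $\mathbb E_\mu\ell_-=\mathbb E_\mu\ell_+\le c_0K$ for a constant $c_0$.

Let $\mu'$ be $\mu$ conditioned on $\ell\ge-2c_0K\sqrt k$. By Markov's inequality, the discarded mass is at most $1/(2\sqrt k)$. Using Cauchy–Schwarz for the first bound, we get

$$0\le\lambda\,\mathbb E_{\mu'}\ell=O(Kk^{-1/4}),\qquad \mathbb E_{\mu'}\ell^2=O(K^2\sqrt k).$$

Let $S$ be the sum of $\ell$ over the $k$ coordinates. Then

$$\min\{p^{\otimes k},q^{\otimes k}\}=e^{-kC}\mu^{\otimes k}\,e^{-\lambda S-S_-}.$$

Under $\mu'^{\otimes k}$ we have $\lambda\,\mathbb ES=O(Kk^{3/4})$. Since $\mathbb ES\ge0$, also $\mathbb ES_-\le\sqrt{\operatorname{Var}S}=O(Kk^{3/4})$. The conditioning holds in all coordinates with probability at least $e^{-\sqrt k}$. Restricting to this event and applying Jensen's inequality proves (15). □

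*Proof of Corollary 2.* Apply Theorem 1 with $\mathcal H$ the family of circuits of size $s$. Each detector $\phi_i$ has polynomially many probes in its table and polynomially many output values. So every Boolean function of $\phi_i$ is computed by a circuit of size $s'$.

The set of attainable error pairs is convex. Thus every error pair attainable from the output of $\phi_i$ is attainable on $(\mu_i,\nu_i)$. Blackwell's theorem for two hypotheses [1] states that in this situation some Markov kernel maps $(\mu_i,\nu_i)$ to the two output laws. Apply these kernels coordinatewise, and then apply the threshold rule of Theorem 1. □

*Proof of Theorem 3.* All limits are taken as $d\to\infty$, with $k,m,\kappa,\gamma$ fixed.

*Step 1.* We construct a random instance. Identify $\Omega$ with $[M]\times\{\pm1\}$, where $M=2^{d-1}$. Let $\theta(t)$ be $1/2+2t/k$ clipped to $[0,1]$, and set

$$f(t)=\frac{\theta(t)^2}{\theta(t)^2+(1-\theta(t))^2}.$$

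The vector $(\sqrt f,\sqrt{1-f})$ is the normalization of $(\theta,1-\theta)$, which is $2$-Lipschitz in $\theta$. Together with the convexity of $H^2$, this gives

$$H^2\big(\kappa f(t-1),\ \kappa f(t+1)\big)\le32\kappa/k^2.\tag{16}$$

Let $D$ be a common denominator of the values $\kappa f(t)$ at integers $t$. A *table* has the following independent entries:

- a uniform sign $\chi(y)$ for each $y\in[M]$;
- a uniform $U(\mathbf x)\in\{1/D,2/D,\dots,1\}$ for each $\mathbf x\in\Omega^k$.

For $x=(y,b)$ put $c(x)=b\chi(y)$. Under $P$, the index $y$ is uniform and $c(x)$ is an independent sign with mean $-1/2$. Under $Q$ the mean is $+1/2$. Define $T(\mathbf x)=1$ exactly when the $k$ indices are distinct and $U(\mathbf x)\le\kappa f(\sum_ic(x_i))$.

We have $f(t)=0$ for $t\le-k/4$ and $f(t)=1$ for $t\ge k/4$. By Hoeffding's inequality, for each $\chi$ the averages over $U$ satisfy (4) with $o(1)$ in place of $\gamma$. Given $\chi$, each error of $T$ is a weighted average of independent bits with weights at most $1/M$. So (4) holds for a $1-o(1)$ fraction of tables.

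*Step 2.* We remove the dependence of the circuit on the table, following [8, 2]. Suppose that, for infinitely many $d$, every table satisfying (4) admits a circuit violating (5).

There are $2^{O(d2^{d/2})}$ circuits. Apply the pigeonhole principle to the circuit and to its two errors rounded to precision $1/d$. This gives one circuit $T'$, one pair $(\alpha^*,\beta^*)$ violating (5), and a set $\mathcal O$ of tables on which the errors of $T'$ are within $1/d$ of this pair. The set $\mathcal O$ has probability at least $2^{-S}$, where $S=O(d2^{d/2})$.

Let $\mu$ be the uniform law on tables and $\nu=\mu(\cdot\mid\mathcal O)$. Choose a maximal partial assignment $A$ of the entries such that

$$\nu(A)\ge2^{|A|/d}\mu(A).$$

The empty assignment satisfies this inequality, so $A$ exists. Since $\nu\le2^S\mu$, we have $|A|\le dS=o(M)$. By maximality, every assignment $A'$ to other entries satisfies $\nu(A'\mid A)\le2^{|A'|/d}\mu(A')$.

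Sampling the observations and running $T'$ reads at most $k+m(k+1)$ entries. So each outcome of this experiment is at most $1+o(1)$ times as likely under $\nu(\cdot\mid A)$ as under $\mu(\cdot\mid A)$. Apply this to both acceptance and rejection. With the table drawn from $\mu(\cdot\mid A)$, the errors of $T'$ are $(\alpha^*,\beta^*)+o(1)$.

*Step 3.* We decouple the observations. Draw a table $O$ from $\mu(\cdot\mid A)$ and independent uniform points $x_i=(y_i,b_i)$. Draw independent signs $c_i$ with mean $\mp1/2$, according to the hypothesis. Form $O_i$ from $O$ by setting $\chi(y_i)=b_ic_i$ and independently resampling $U$ on all tuples that involve the index $y_i$. Run $\phi_i$ with the table $O_i$.

With probability $1-o(1)$, all of the following hold:

- the $y_i$ are distinct;
- no entry of $A$ involves any $y_i$;
- no $\phi_i$ queries a tuple involving $y_l$ for $l\ne i$.

The last property holds because the run of $\phi_i$ is independent of $y_l$.

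When the first two properties hold, combine the $O_i$ into one table. Reset all $k$ signs, take $U$ from $O_i$ on tuples that involve $y_i$ and no other $y_l$, and keep $O$ elsewhere. Given the $y_i$, this table and the observations have the same joint law as in the experiment of Step 2. When the third property also holds, the runs in the two experiments coincide. Hence the errors in the decoupled experiment are again $(\alpha^*,\beta^*)+o(1)$.

*Step 4.* Condition on $O$, the points $x_i$, and the random bits of the circuit. These have the same law under both hypotheses and are independent of the $c_i$. The transcripts of the $\phi_i$ are now independent.

Let $\phi_i$ make $m_i$ calls, and let $W_\pm$ be the law of its transcript given $c_i=\pm1$. Each answer is either already determined, or is a fresh Bernoulli variable whose two possible means are $\kappa f(t\pm1)$ for some known $t$. By (16) and induction on the calls,

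$$\sum\big(\sqrt{W_+}-\sqrt{W_-}\big)^2\le64\kappa m_i/k^2.$$

The transcript has law $V_0=(W_++3W_-)/4$ under $H_0$ and $V_1=(3W_++W_-)/4$ under $H_1$. Therefore

$$\sum\frac{V_1^2}{V_0}-1=\sum\frac{(V_1-V_0)^2}{V_0}\le\sum\frac{(W_+-W_-)^2}{W_++W_-}\le\frac{128\kappa m_i}{k^2}.$$

Since $\sum_im_i\le m$, the likelihood ratio of all the transcripts has second moment at most $e^{128\kappa m/k^2}$ under $H_0$. The output of $T'$ is a function of the transcripts and the conditioned variables. Cauchy–Schwarz therefore gives

$$(1-\beta^*)^2\le\alpha^*e^{128\kappa m/k^2}+o(1).$$

For large $d$, this contradicts the choice of $(\alpha^*,\beta^*)$ as a pair violating (5). □
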